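# Private Exact Averaging and Synchronization on Directed Networks of Finite Automata in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time averaging with small memory takes order $m\delta$ rounds on a directed network with $m$ nodes and diameter $\delta$, because the inputs are flooded one after another. The same bound, obtained by Ostrovsky and Wilkerson in 1995, is the best we know of for the firing squad problem on directed networks of finite automata. We break it for both problems. We present ANTS, a deterministic finite automaton that builds a spanning in-tree and synchronizes any strongly connected, bounded-degree network with a leader in $m\sqrt\delta\,\log^{O(1)}m$ rounds. Nodes have constant memory, no identifiers and no bound on $m$ or $\delta$. With coin flips and an arbitrarily small constant error probability, the time falls to $m\log^{O(1)}m$, which is optimal in $m$ up to the logarithmic factor. The network then computes exact sums, and hence the normal equations of a linear system. The inputs remain statistically private against $\tau$ curious nodes when the weak vertex-connectivity exceeds $\tau$.

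## I. Introduction

Let the rows of a linear system $Ax=b$ be divided among $m$ agents that communicate over one-way links, with agent $i$ holding $(A_i,b_i)$. When $A$ has full column rank, the least squares solution is

$$x^*=\Big(\sum_i A_i^TA_i\Big)^{-1}\sum_i A_i^Tb_i . \tag{1}$$

Solving the system therefore reduces to exact summation.

Gade, Liu and Vaidya [1] compute such sums privately and in finite time. Their algorithm, TITAN, masks the inputs and floods them in batches of $k$. Each batch takes at least $\delta$ rounds, where $\delta$ is the diameter, and they point out the resulting trade-off between memory and time. For constant $k$ the time is of order $m\delta$, which can be quadratic in $m$. The low-memory algorithm FAIM of Oliva, Setola and Hadjicostis [2] has the same cost. Nodes that store all $m$ values can overlap the floods. We ask whether the product $m\delta$ is unavoidable when they cannot.

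In its strictest form this question is much older. In the firing squad problem, a leader must make a network of identical finite automata enter a special state in the same round. Kobayashi [3] solved it on directed networks in exponential time. Even, Litman and Winkler [4] obtained $O(m^2)$ rounds. Ostrovsky and Wilkerson [5] obtained $O(m\delta)$, both for this problem and for building spanning trees. Goldstein and Meyer [6] showed that synchronization is time-equivalent to waking all nodes and reporting that they are awake. To our knowledge, the bound of [5] has not been improved for any of these tasks.

Other work on directed averaging lets the memory of a node grow with $m$ or with the required accuracy. This includes quantized token methods [7], randomized approximation [8] and methods that exchange entire histories [9]. Kuhn and Oshman [10] study the cost of short messages when memory is unlimited.

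### Our Contributions

*Algorithm:* We present ANTS (**AN**onymous **T**ree building and **S**ummation). It merges small trees locally and calls on the leader only for the few that remain. The obstacle is anonymity, since a root cannot tell its own returning signal from that of another root. Our main idea is a test that either delivers every root the correct answer or merges two trees.

*Convergence Results:* ANTS solves the firing squad, wake-up-and-report and spanning in-tree problems deterministically in $m\sqrt\delta\log^{O(1)}m$ rounds. This lowers the worst case from $m^2$ to $m^{3/2}\log^{O(1)}m$. A randomized variant takes near-linear time.

*Privacy Results:* The masks of [1], [11] can be generated and cancelled one bit at a time. Constant memory is therefore enough for the privacy guarantee of TITAN, under the same graph condition.

Several tools are borrowed. The snakes are from [4], and synchronizing through a ring with attached trees follows [4]–[6]. Treating small and large trees separately follows Garay, Kutten and Peleg [12]. Last-exit trees are familiar from the Markov chain tree theorem [13].

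## II. Problem Formulation

We use the model of [4]–[6]. The network $\mathbf G=(\mathcal V,\mathcal E)$ is a strongly connected digraph with $m\ge2$ nodes and diameter $\delta$. In- and out-degrees are at most a constant $\Delta\ge2$, which we take to be a power of two. Each node numbers its in-ports and out-ports locally and knows its degrees.

All nodes run the same finite automaton, which may depend on $\Delta$ but not on the network. In each synchronous round, a node reads one symbol per in-port and sends one symbol per out-port. A distinguished *leader* starts at time zero. Every other node sleeps until a nonblank symbol reaches it.

A *pointer* is an out-port stored at a node.

**Definition 1.** An automaton *organizes* the network in time $t$ if all nodes first enter a firing state in one common round, no later than $t$, and their pointers then form a spanning tree directed toward the leader.

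For summation, node $v$ has an input $x_v\in\{0,\dots,2^\beta-1\}$. It reads the $\beta$ bits on demand, least significant first, followed by an end marker. Outputs are also produced as bit streams.

### A. Adversary Model and Privacy Definition

A set $\mathcal A$ of at most $\tau$ nodes follows the protocol and pools everything it sees. It may contain the leader. We use the definition for sums from [1], [11].

**Definition 2.** A summation protocol is *$\mathcal A$-private* if the view of $\mathcal A$ has the same distribution on any two input vectors that agree on $\mathcal A$ and have the same sum.

The *weak vertex-connectivity* is the vertex-connectivity of $\mathbf G$ with directions ignored.

### B. Notation and Preliminaries

A node without a pointer is a *root*. The *tree* of a root consists of the nodes whose pointers lead to it, including itself. The pointers form a *forest* if they contain no cycle. A *pulse* is a one-symbol signal. Pulses of the same kind merge when they meet.

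*Lockstep programs:* An *instruction* is one of finitely many local rules for updating constant-size registers and sending symbols. A *lockstep program* assigns to every power of two $B$ a sequence $\Pi_B$ of at most $B\log^{O(1)}B$ instructions. We require that a Turing machine can generate $\Pi_B$ in space $O(\log B)$ and in time $\log^{O(1)}B$ per instruction.

In each *step*, all participating nodes execute the next instruction. Timeouts and loop counters are part of the sequence, so they cost the nodes no memory. For example, while a pulse descends a tree, step $t$ can announce bit $i$ of $t$. Every node then learns bit $i$ of its depth.

We use three lockstep routines.

*Search:* A set of sources runs breadth-first search for a prescribed number of steps. Each other node *adopts* the first edge that reaches it, breaking ties by in-port, and records both port numbers of that edge. This gives disjoint *search trees*. The tail of an edge does not learn whether it was adopted.

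*Count:* Each node starts with a carry in $\{0,\dots,\Delta\}$. In one pass, a node waits for a bit from every node that points to it and adds these bits to its carry. It sends the parity along its pointer and keeps half of the total, rounded down. Carries stay at most $\Delta$.

The successive parities at a root are the binary digits of the sum over its tree. An accompanying flag tells the root whether any carry is still nonzero. Let $M$ be a power of two. In $O(H\log M)$ steps, a root can decide whether its tree has height below $H$ and sum below $M$. If so, it can also test two such sums for equality.

*Snakes* [4]: The source of a search tree emits an end symbol. Each node copies the stream of its search parent and inserts, just before the end symbol, the out-port number of its adopted edge. A node at depth $d$ thus emits the *port word* of its path within $O(d)$ steps. Conversely, a port word is *laid* by having each node keep the first letter and forward the rest through that port.

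## III. ANTS: Private Exact Averaging

The core of ANTS is a lockstep procedure $\mathsf{Attempt}(N,h)$. Here $h\le N$ are powers of two, $N$ is a guess for $m$, and $h^2$ is a guess for $\delta$. The sequence $\Pi_B$ runs $\mathsf{Attempt}(N,h)$ for every such pair with $Nh=B$. Lemma 1 will show that finite automata can execute $\Pi_B$ for increasing $B$.

> **Algorithm 1:** $\mathsf{Attempt}(N,h)$
>
> 1. Erase all pointers.
> 2. For $s=2,4,\dots,h$, run $\mathsf{Merge}(s)$ a total of $N/s$ times.
> 3. Repeat $N/h$ times: run $\mathsf{Attach}$ on the set of non-leader roots.
> 4. Run the certification step.
> 5. If the leader accepts, it floods this decision for $h^2+h$ steps. All informed nodes then fire.

### Local Merging Step

In $\mathsf{Merge}(s)$, a non-leader root is *active* if its tree has fewer than $s$ nodes, which it determines by Count. The active roots run Search together for $s$ steps. Each then explores its own search tree.

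For this purpose a node may hold a *cursor*, which is one of its out-ports. The *route* of an active root $r$ starts with its cursor edge. It continues along the cursor of the head as long as the head has adopted the edge and holds a cursor. Write $e_r$ for the last edge of the route, and

$$\pi(r)=\text{the root whose pointer tree contains the head of }e_r .$$

Feedback from this head travels along pointers. It therefore reaches $\pi(r)$, which need not be $r$. The next two procedures deal with this.

**$\mathsf{Test}(Q)$**, for a set $Q$ of active roots holding cursors:

1. Mark a node *tall* if a pointer path of length $s$ ends at it. Tall roots cease to be active and leave $Q$.
2. Each $r\in Q$ sends a pulse along its route and then along pointers, for $2s+1$ steps in all. Let $M$ be the set of roots in $Q$ that receive no pulse.
3. Call the tall nodes and the roots outside $M$ *anchors*. Each root in $M$ sends a second pulse the same way, and this pulse stops at the first anchor it meets.
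4. Every node that a second pulse left sets its pointer to a port through which such a pulse left it last.

A node that acquires a pointer ceases to be active.

**$\mathsf{Ask}(Q)$**, where the head of $e_r$ holds a bit $c_r$ for each $r\in Q$:

1. Run $\mathsf{Test}(Q)$.
2. The heads with $c_r=1$ send pulses along pointers for $s$ steps. Let $Q_1$ be the set of roots in $Q$ that receive one.
3. Run $\mathsf{Test}(Q_1)$. The roots in $Q_1$ take the answer to be 1, and the other roots in $Q$ take it to be 0.

Initially the active roots have cursor 1 and no other node has a cursor. $\mathsf{Merge}(s)$ repeats the following depth-first move $\Delta s$ times.

- **(a)** The roots that have not stopped use Ask to learn whether the head of $e_r$ adopted $e_r$. If the answer is yes, $r$ *discovers* that head, which sets its cursor to 1.
- **(b)** The roots with answer no backtrack. Call the tail of a route edge *open* if its cursor is smaller than its out-degree. Using Ask, the root learns whether an open node exists, and stops if none does. Otherwise it asks for the depth of the last open node, one bit at a time, and relays each bit down the route. The open node whose depth matches increments its cursor.

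In (b), the requested bit reaches the head in a signal that each open node overwrites with the corresponding bit of its own depth. No node ever stores a whole depth. One move takes $O(s\log s)$ steps, so $\mathsf{Merge}(s)$ takes $O(s^2\log s)$.

### Global Merging Step

The leader runs Search for $h^2$ steps. Call the resulting search tree $T$.

For a set $X$ of non-leader nodes, $\mathsf{Attach}(X)$ runs a second Search of $h^2$ steps from $X\cap T$. If this search misses the leader, nothing happens. Otherwise it determines one node $x\in X$ and a closed walk. The *outward leg* follows $T$ from the leader to $x$, and the return leg follows the second search back to the leader.

A snake passed along the two searches brings the port word of this walk to the leader, with a separator at $x$. The leader lays the word, using separate registers for the two legs. Each non-leader node on the walk then points to the port through which the walk last leaves it. The procedure takes $O(h^2)$ steps.

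### Certification Step

The leader must confirm that its tree is spanning without trusting either guess. It grows a set $Z$ of *certified* nodes, starting with itself.

First, repeat the following $N/h$ times. Let $X$ consist of the nodes of $T$ that lie exactly $h$ levels below their nearest certified ancestor. Run $\mathsf{Attach}(X)$ and certify the outward leg.

Next, repeat the following $h$ times. Every certified node sends a probe on every out-port, and the receivers become certified. Using Count with $H=N$ and $M=2\Delta N$, the leader compares the numbers of probes sent and received within its own tree. It also counts the newly certified nodes in that tree.

The leader accepts if every count is within its limits, every comparison gives equality, and the last repetition certifies no new node of its tree.

### Masked Summation Step

After firing, the leader starts one pass per binary digit by broadcasting along the tree of edges that first woke the nodes. In each pass, every node sends a fresh random bit on each out-port. It then waits for the incoming bits and forms

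$$a=\text{carry}+\text{input bit}+\sum\text{random bits received}-\sum\text{random bits sent}+\sum\text{digits from its children}.$$

It sends $a\bmod2$ along its pointer and keeps the carry $\lfloor a/2\rfloor$. Carries start at zero and stay at most $2\Delta+1$ in absolute value. The leader broadcasts each resulting digit.

When the inputs are exhausted, the passes continue with input bit zero. Alongside them, the nodes run Count with all carries initially 1. They stop when all carries of this count vanish. The count also supplies the digits of $m$.

### A. Results and Discussion

*Correctness Guarantee:* Our main result uses no randomness.

**Theorem 1.** For every $\Delta$, there is a deterministic finite automaton that organizes every network in $m\sqrt\delta\,\log^{O(1)}m$ rounds.

This solves the firing squad problem. It also solves wake-up-and-report, since the leader fires only when all nodes are awake. The bound improves on [5] once $\delta$ exceeds a fixed power of $\log m$.

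**Theorem 2.** For every $\Delta$ and $\varepsilon>0$, there is a finite automaton with fair coins that organizes every network in $m\log^{O(1)}m$ rounds with probability at least $1-\varepsilon$.

A directed ring needs $m-1$ rounds just to wake up. Theorem 2 is therefore optimal in $m$ up to the logarithmic factor.

*Privacy Guarantee:*

**Theorem 3.** Once the network is organized, every node outputs $\sum_vx_v$ and $m$ exactly within $O(m(\beta+\log m))$ further rounds. If the weak vertex-connectivity is at least $\tau+1$, the protocol is $\mathcal A$-private for every $|\mathcal A|\le\tau$.

*Memory and Communication Costs:* Each node has $O(1)$ bits of working memory, and each link carries $O(1)$ bits per round.

*Comparison with TITAN:* ANTS needs neither identifiers nor bounds on $m$ and $\delta$. It does need a leader, known degrees and integer or fixed-point data. The degree bound can be removed by letting each node simulate a binary in-tree followed by a binary out-tree. This uses $O(1)$ bits per incident link and replaces the factor $m$ in the time bounds by $|\mathcal E|$.

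## IV. Private Solver for System of Linear Equations

Suppose there are $n$ unknowns, and that the entries of $A_i^TA_i$ and $A_i^Tb_i$ become nonnegative $\beta$-bit integers after a public shift. The agents organize the network once and sum each entry with fresh masks. By Theorems 1 and 3, every agent receives the exact normal equations within

$$m\sqrt\delta\,\log^{O(1)}m+O\big(n^2m(\beta+\log m)\big)$$

rounds. Forming the local products and evaluating (1) are local computations outside the automaton.

Under the connectivity condition, the adversary learns nothing beyond $A^TA$, $A^Tb$ and its own data. These aggregates, which the solver of [1] also reveals, contain more information than $x^*$. We do not claim the solution-only privacy of [1, Definition 1].

## V. Analysis and Proofs

### A. Convergence Analysis

We first show how finite automata obtain the lockstep instructions. We use one classical result [14]: a bidirectional line of $L$ identical finite automata, started at one end, can fire simultaneously in $O(L)$ steps.

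Let $e$ be the largest distance from the leader to a node. Put

$$w_j=2\lceil j/2\rceil,\qquad B_j=\Delta^{8w_j}.$$

**Lemma 1 (Clock).** For every lockstep program, a finite automaton can run consecutive sessions $j=1,\dots,e$ with these properties.

1. In session $j$, a set $U_j$ containing the leader executes $\Pi_{B_j}$ from cleared registers. All nodes of $U_j$ execute each instruction in the same round, and other nodes take no part in the program.
2. If $B_j\ge\delta$, then $U_j=\mathcal V$.
3. Session $j$ lasts $O((\delta+B_j)w_j^c)$ rounds, for a constant $c$.

*Proof.* The leader first floods a wake-up signal. Each node records its parent, the parity of its depth and the time modulo 3. Call three rounds a *tick*.

*A cycle of slots.* Each node has a first and a second *slot*, which are constant-size registers. Session $j$ begins with an opening wave that advances one slot per tick. A newly opened slot takes the slot that opened it as its parent.

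The wave descends the wake-up tree through first slots until it reaches depth $j$. The nodes at this depth recognize themselves because no earlier session opened their first slots. There the wave passes to their second slots, and it continues as a breadth-first flood of second slots.

When the leader's second slot opens, the leader makes it the parent of its first slot. Let $p$ denote the parent map. Following parents from any slot now leads into a single cycle, of length

$$L=j+2+\operatorname{dist}(\{\text{nodes of depth }j\},\text{leader})\le2\delta+2 .$$

This length is nondecreasing in $j$, because every node of depth $j+1$ has an in-neighbor of depth $j$. A slot need not know whether it lies on the cycle.

*A rotating array.* Each slot holds a cell, initially quiescent. In every tick it collects the cells of its three nearest ancestors and applies

$$c_v\leftarrow f(c_{p^3v},\,c_{p^2v},\,c_{pv}). \tag{2}$$

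On the cycle, (2) simulates a bidirectional circular array of $L$ cells with transition rule $f$. The array rotates by two slots per tick.

Once the cycle has closed, the leader sends two signals down the slots, one slot per tick. The second waits an extra tick at each first slot of odd depth. They return $\lceil j/2\rceil$ ticks apart, and at each return the leader stamps the cell in its first slot. The stamped cells are $w=w_j<L$ apart. The first stamp is inert. The second, made at tick $t_0$, starts the following computation of the array.

A single head covers the array with blocks of $w$ cells, in $\Theta(Lw)$ ticks. The last block may overlap the first on a separate track. The classical firing squad then starts all blocks at once.

Each block waits at least $B_j+w+2$ ticks and generates $\Pi_{B_j}$, which needs only $O(w)$ space. It writes each instruction into all its cells and uses the firing squad to make them *display* it simultaneously. Since the blocks are identical, the whole array displays each instruction in the same tick. We add idle time so that the blocks run for $\Theta(B_jw^c)$ ticks.

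*All slots copy the cycle.* Suppose slot $v$ lies $i$ parent steps below the leader's first slot. Its *twin* is the cycle slot $v'$ with $p^iv'=p^iv$. We claim that $v$ and $v'$ hold the same cell at every tick from $t_0+i$ on.

This follows by induction on $i$. Each of the three nearest ancestors of $v$ either lies on the cycle or has smaller depth. It therefore agrees with its twin at the preceding tick. After $t_0$, both $v$ and $v'$ apply (2), which does not use the slot's own old cell. This proves the claim.

At tick $t_0$ the leader sends a *validity* signal down the slots, one slot per tick. Let $U_j$ consist of the nodes whose second slot is valid when it displays the first instruction. These nodes execute the displayed instructions, and the claim gives property 1. Second slots have depth at most $j+1+\delta$, so the initial wait gives property 2. The session lasts $T_j=\Theta(Lw+B_jw^c)$ rounds, which gives property 3.

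*Cleaning up.* At the end of the session, the leader erases its first slot. Every other slot is erased one round after its parent. The opening wave may still be spreading, and may reopen an erased second slot, but this happens only after the program has ended.

Measure time from the start of the session. A slot opened through a chain of length $i$ opens at round $3i$ and is erased by round $T_j+i$. All traces therefore vanish within $O(T_j)$ rounds. Since $L$, $w$ and $B_j$ are nondecreasing, this takes $O(1)$ further sessions. A constant number of register sets, used in rotation, suffices. ∎

The next three lemmas assume that all nodes participate and that the pointers form a forest.

**Lemma 2 (Test).** Whatever the cursors contain, $\mathsf{Test}(Q)$ has $M=Q\setminus\pi(Q)$, where $Q$ is taken after tall roots have left. It produces a forest whose roots are the old roots outside $M$.

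*Proof.* A route has at most $s+1$ edges, and the tree of a root that is not tall has height below $s$. Hence $r\in Q$ receives a pulse exactly when $r\in\pi(Q)$. In particular, $\pi(r)\notin M$ for every $r\in M$.

Within $s$ pointer steps after its route, a second pulse meets either a tall node or the root $\pi(r)\notin M$. Every second pulse therefore stops at an anchor.

Anchors keep their pointers. The successor of a tall node is tall, and no tall root is in $M$. So every anchor leads, through anchors, to a root outside $M$.

Now take a node that a second pulse left. Its new pointer leads either to an anchor or to a node with a strictly later last departure. Such nodes therefore all lead to anchors. Every remaining node follows unchanged pointers until it meets one of these nodes or an anchor. ∎

**Lemma 3 (Correct answers or a merge).** If $\mathsf{Ask}(Q)$ removes no root, then $\pi$ permutes $Q$, and $C=\{r\in Q:c_r=1\}$ satisfies $Q_1=C=\pi(C)$.

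*Proof.* By Lemma 2, the first test gives $Q\subseteq\pi(Q)$. Since $Q$ is finite, $\pi$ permutes $Q$. The pulses give $Q_1=\pi(C)$. The second test likewise gives $\pi(Q_1)=Q_1$. Thus $\pi(Q_1)=\pi(C)$, and injectivity gives $Q_1=C$. ∎

**Lemma 4 (Merge).** $\mathsf{Merge}(s)$ preserves the forest property and creates no root. If some non-leader root has a tree with fewer than $s$ nodes, it removes at least one root.

*Proof.* Pointers change only in Test, so Lemma 2 proves the first statement. This holds even if some answers are wrong.

Suppose there is an active root and no root is removed. Then the forest never changes, and no active root is tall. By Lemma 3 all answers are correct. Each active root therefore examines the out-edges of the nodes of its search tree in depth-first order, one edge per move.

Consider one move, and let $C$ be the set of roots that discover a node. Lemma 3 gives $\pi(C)=C$. So whenever $r$ discovers a node, some node in the *pointer tree* of $r$ is discovered in the same move.

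No node is discovered twice, and $r$ itself is never discovered. Hence $r$ makes at most $s-2$ discoveries. Its exploration is therefore complete within $\Delta s$ moves, and its search tree has fewer than $s$ nodes.

It follows that Search ran out of new nodes before its depth limit. By strong connectivity it reached the leader, which is not active. Some root $r$ thus discovers the leader. In that move $\pi(r)$ is the leader, which is outside $Q$. This contradicts Lemma 3. ∎

**Lemma 5 (Attempt).** $\mathsf{Attempt}(N,h)$ takes $O(Nh\log N)$ steps and has the following properties.

1. If all nodes participate, $N\ge m$ and $h^2\ge\delta$, then the leader accepts.
2. For any guesses and any participating set, acceptance implies that the network is organized.

*Proof.* Line 2 takes $\sum_s(N/s)\,O(s^2\log s)=O(Nh\log N)$ steps. The $2N/h$ calls to Attach take $O(Nh)$ steps. The $O(h)$ counts take $O(Nh\log N)$ steps.

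Let $K$ denote the leader's tree. The leader is always an anchor, so it never acquires a pointer. A successful Attach puts its whole walk into $K$, because last-exit pointers advance along the walk. It removes no node from $K$, because an old pointer path either is unchanged or meets the walk. For the same reason it preserves the forest property.

*Part 1.* We claim that at most $N/s$ non-leader roots remain after scale $s$. By induction there are at most $2N/s$ at its start. While there are more than $N/s\ge m/s$, one of their trees has fewer than $s$ nodes, so Lemma 4 removes a root. Thus $N/s$ calls suffice.

Since $h^2\ge\delta$, Attach succeeds whenever $X$ is nonempty. Line 3 therefore removes the remaining non-leader roots, and $K=\mathcal V$.

In the first part of certification, $Z$ is closed under taking ancestors in $T$, and each successful call adds $h$ nodes. Fewer than $m/h$ calls can succeed, so $X$ ends up empty. Every node is then within distance $h-1$ from $Z$. After $h-1$ repetitions of probing, $Z=\mathcal V$. All counts are within their limits and agree, so the leader accepts.

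*Part 2.* After the calls to Attach we have $Z\subseteq K$, whatever happened earlier. Suppose this inclusion holds before a repetition of probing. Every probe is then sent from $K$. Equality of the two counts means that every probe is also received in $K$, so the inclusion persists.

Hence, on acceptance, all probes of the last repetition land in $K$ and certify no new node. So $Z$ has no outgoing edge, and strong connectivity gives $Z=K=\mathcal V$.

In particular all nodes participate, and the pointers form a spanning tree. Every certified node is within distance $h^2+h$ from the leader. All nodes therefore hear the decision and fire on the same instruction. ∎

**Proof of Theorem 1.** The sequence $\Pi_B$ has length $O(B\log^2B)$ and is generated by nested loops with $O(\log B)$-bit counters. Lemma 1 applies to it. By Lemma 5, no node fires unless the network is organized.

Since $m\le1+\Delta+\dots+\Delta^e\le\Delta^{2e}$, we have $B_e\ge m^4\ge2m\sqrt\delta$. Let $j\le e$ be the first session with $B_j\ge2m\sqrt\delta$. Then $B_j=O(m\sqrt\delta)$ and $j=O(\log m)$, and all nodes participate.

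Take the least power of two $h$ with $h^2\ge\delta$, and put $N=B_j/h$. Then $h<2\sqrt\delta\le m\le N$, so this attempt is part of $\Pi_{B_j}$ and is accepted. Summing the durations of sessions $1,\dots,j$ gives the stated bound. ∎

**Proof of Theorem 2.** We put one randomized attempt, with $N=B$, at the start of each $\Pi_B$. Its version of $\mathsf{Merge}(s)$ does the following for each $i=0,\dots,\log_2N$.

1. Every non-leader root whose tree has fewer than $s$ nodes becomes active with probability $2^{-i}$. Cursors are cleared, and the active roots run Search for $s$ steps.
2. Every node in a search tree *keeps* each of its out-edges with probability $1/2$.
3. Repeat $3\log_2(\Delta N)$ times. Each kept edge receives a random bit from its tail. Each active root computes, over its pointer tree, the parity of the number of endpoints of kept edges with bit 0. It announces this parity through its search tree. If the parity is odd, the edges with bit 0 remain kept. Otherwise those with bit 1 do.
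4. For each kept edge $(u,v)$, node $u$ streams along pointers the port word of its search path followed by $(u,v)$. Node $v$ streams along pointers the port word of the path to $u$. Conflicts between streams are resolved arbitrarily.
5. An active root that receives a word lays it as cursors in its search tree. The roots with cursors run Test.

This takes $O(s\log^2N)$ steps. Suppose all nodes participate and $N\ge m$. By Lemma 2, the procedure preserves the forest and creates no root, whatever the coins show.

Suppose there are $k\ge1$ eligible roots. For $i=\lceil\log_2k\rceil$, exactly one of them, say $r$, is active with probability at least $1/6$. Call an edge *crossing* if exactly one of its endpoints is in the pointer tree of $r$. That tree has fewer than $s$ nodes and omits the leader, so Search reaches the tail of a crossing edge.

With probability $1/2$, step 2 keeps an odd number of crossing edges. Step 3 preserves this property. Imagine that every edge draws all its bits in advance. With probability at least $3/4$, the at most $\Delta N$ bit strings are distinct. Then exactly one edge remains kept, and it is crossing.

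Only the endpoint inside the tree of $r$ delivers its word to $r$. In either case that word leads to the other endpoint. Thus $\pi(r)\ne r$, and Test removes $r$.

The procedure therefore removes a root with constant probability. We repeat it $O(\log(N/\varepsilon))$ times per call, so that a call fails with probability at most $\varepsilon/(2N)$. We make $N/s$ calls for each $s=2,4,\dots,N$, and one extra call with $s=N$. This is $N$ calls in total and $N\log^{O(1)}N$ steps. As in Lemma 5, the leader is the only remaining root with probability at least $1-\varepsilon/2$.

To verify this, the leader first checks by Count that its tree $K$ has fewer than $2N$ nodes. Every participating node then labels its out-edges with random bits. The leader computes the parity of all labels sent or received in $K$. This parity is zero if $K=\mathcal V$. Otherwise some edge leaves $K$, and the parity is uniformly random.

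The leader accepts after $\lceil\log_2(2N/\varepsilon)\rceil$ independent trials, provided all give zero. It floods the decision for $2N$ steps, and the informed nodes fire. The probability of a false acceptance in any session is at most $\sum_j\varepsilon/(2B_j)\le\varepsilon/2$. The first session with $B_j\ge m$ has $B_j=O(m)$, and Lemma 1 gives the time bound. ∎

### B. Privacy Analysis

**Proof of Theorem 3.** The carries of the auxiliary count all vanish after $t$ passes exactly when $m<2^t$. The total number of passes is therefore $\lambda=\beta+\lfloor\log_2m\rfloor+1$, and each takes $O(m)$ rounds.

The random bits sent on an edge $g$ are the digits of a uniform mask $r_g\in\mathbb Z_{2^\lambda}$. Put

$$\tilde x_v=x_v+\sum_{g\text{ into }v}r_g-\sum_{g\text{ out of }v}r_g\pmod{2^\lambda}.$$

By induction along the tree, the digits sent by $v$ are those of the sum of $\tilde x$ over its subtree, modulo $2^\lambda$. At the leader all masks cancel. Since $\sum_vx_v<2^\lambda$, the output is exact.

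For privacy we follow [1], [11]. The organization of the network and the timing of the passes do not depend on the input values or the masks. Given these, the view of $\mathcal A$ is determined by its own inputs, the masks on its incident edges, and $(\tilde x_v)_{v\in\mathcal H}$, where $\mathcal H=\mathcal V\setminus\mathcal A$.

Fix the masks incident to $\mathcal A$. The remaining masks contribute to $(\tilde x_v)_{v\in\mathcal H}$ through the incidence map of the subgraph on $\mathcal H$. This subgraph is weakly connected, so the map is a homomorphism onto the zero-sum subgroup of $\mathbb Z_{2^\lambda}^{\mathcal H}$.

Consequently $(\tilde x_v)_{v\in\mathcal H}$ is uniform on a coset determined by $\sum_{v\in\mathcal H}x_v$ and the fixed masks. That coset is the same for both input vectors in Definition 2. ∎

## VI. Conclusion

Small memory does not force order $m\delta$ rounds on directed networks. Anonymous finite automata with a leader can build an in-tree and synchronize in $m\sqrt\delta\log^{O(1)}m$ rounds, and can then sum their inputs exactly and privately. With coins and a small error probability, near-linear time suffices. We do not know whether a deterministic automaton can also achieve near-linear time.
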